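# The largest non-redundant receptor arrays for independent odorants, with and without inhibition

Claude

*Autonomous unpublished manuscript*

**Abstract.** An array of binary olfactory receptors transmits at most one bit per receptor. We ask how large an array can be if it is to approach this bound. We consider linear threshold receptors whose number grows in proportion to the number of ligands. The ligands are independent, occur with probabilities bounded strictly below one half, and have concentrations of bounded kurtosis. We prove that the redundancy per receptor can vanish only if most receptors effectively depend on a bounded number of ligands, whatever the signs of the sensitivities. If all sensitivities are non-negative, these ligand sets must also be disjoint, so the code is not combinatorial. The size of the array is then limited by the min-entropy of the odor composition, and we find the exact critical size for equally frequent ligands with continuous concentrations. Negative sensitivities remove this obstruction. For continuous concentrations, the critical size then equals the Shannon entropy of the composition up to universal constant factors. For rare ligands of frequency $p$, this is a gain of order $\ln(1/p)$.

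---

Animals recognize odors with a combinatorial code. A typical odorant molecule, or ligand, acts on several receptor types, and the odor is read from their joint activity [1]. The efficient coding hypothesis suggests that such a code should avoid redundancy [2, 3]. For one sensor and a continuous stimulus, this can be arranged by making all outputs equally likely [4]. For many receptors that share their ligands, it is not clear that it can be arranged at all.

Zwicker, Murugan, and Brenner posed this problem for receptors that threshold a weighted sum of concentrations [5]. They identified two design goals, half-activity and decorrelation, and observed that the goals usually conflict. Later work found that optimized sensitivities are sparse and that inhibition increases the transmitted information [6]. Inhibition can also normalize the response to mixtures [7, 8]. These studies treat particular ensembles of arrays or numerical optima. They leave open whether redundancy is a defect of the arrays examined or a property of all arrays.

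Rigorous limits are known in neighboring settings. Receptors that only detect the presence of some ligand in a set are group tests, whose overlaps force a loss of entropy [9, 10]. Non-negative weights restrict which patterns a layer can produce [11], and non-negative activities with an energy cost favor neurons that represent single factors [12]. Exact independence forces disjoint inputs for linear forms of non-Gaussian variables [13] and for increasing functions [14]. However, efficient coding only asks for a small redundancy per receptor. This is a much weaker requirement, and it leaves room for graded, overlapping sensitivities whose pairwise correlations all tend to zero.

We here treat all sensitivity matrices at once. We assume independent, sparse ligands of bounded kurtosis and a number of receptors proportional to the number of ligands. Arrays with vanishing redundancy per receptor then obey three principles:

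1. Most receptors are narrowly tuned.
2. Without inhibition, the receptors effectively read disjoint sets of ligands, and their number is asymptotically at most the min-entropy of the odor composition.
3. With inhibition and continuous concentrations, their number can reach a universal fraction of its Shannon entropy. This order is optimal.

We first introduce the model and state these results. We then discuss their meaning and limitations. The proofs are given in the Supplemental Information (SI).

## I. Results

An odor is a vector $\boldsymbol c$ of $N_{\rm l}$ non-negative concentrations. Following Ref. [5], receptor $n=1,\dots,N_{\rm r}$ has activity

$$
a_n=\begin{cases}1 & \sum_i S_{ni}c_i\ge 1\\ 0&\text{otherwise.}\end{cases}\tag{1}
$$

The array is *excitatory* if all sensitivities $S_{ni}$ are non-negative. Negative sensitivities describe inhibition.

The transmitted information $I$ is the entropy of the pattern $\boldsymbol a$ in bits, and the *redundancy* is

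$$R=N_{\rm r}-I\ge0.\tag{2}$$

We call a sequence of arrays *efficient* if $N_{\rm l}\to\infty$, $\liminf N_{\rm r}/N_{\rm l}>0$, and $R/N_{\rm r}\to0$.

Let $p_i=P(c_i>0)$ be the frequency of ligand $i$, and let $x_i$ be $c_i$ standardized to mean zero and variance one. We assume throughout that

$$\text{the } c_i \text{ are independent},\qquad 0<p_i\le p_{\max}<\tfrac12,\qquad \langle x_i^4\rangle\le B,\tag{3}$$

with fixed $p_{\max}$ and $B$. The ligands need not be identically distributed. We call the concentrations *continuous* if each $c_i$ has no atom other than zero. The uncorrelated log-normal mixtures of Ref. [5] are an example.

The *composition* of an odor is the set of ligands present. Its min-entropy and its Shannon entropy are

$$H_{\min}=-\sum_i\log_2(1-p_i),\qquad H_{\rm Sh}=\sum_i h(p_i),\tag{4}$$

where $h$ is the binary entropy function. For a common frequency $p\to0$, their ratio $H_{\rm Sh}/H_{\min}$ grows as $\ln(1/p)$.

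### A. Efficient arrays are narrowly tuned

We call a receptor *$(L,\eta)$-narrow* if it agrees, with probability at least $1-\eta$, with a binary function of at most $L$ concentrations.

**Theorem 1.** *Assume Eq. 3. For all $\alpha>0$ and $\eta\in(0,1)$ there are $L$ and $\epsilon>0$, depending only on $\alpha,\eta,p_{\max},B$, with the following property. In every array with real sensitivities, $N_{\rm r}\ge\alpha N_{\rm l}$, and $R\le\epsilon N_{\rm r}$, all but $\eta N_{\rm r}$ receptors are $(L,\eta)$-narrow.*

Suppose that each ligand contributes a vanishing share of the variance of each excitation. By the central limit theorem, such receptors are narrow only if they are nearly constant. The theorem thus shows that these arrays are never efficient, even if their excitations are exactly uncorrelated.

The reason is that a linear readout of broadly tuned receptors returns a multiple of $x_i$ plus independent noise. If the outputs were uniform, the readout would also be a weighted sum of independent fair signs. Such a sum cannot contain a sparse variable as an independent summand. This last step adapts Cramér's decomposition theorem [15].

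### B. Excitatory arrays

*Labeled lines.* A labeled-line code assigns each ligand to at most one receptor. Without inhibition, these are essentially the only efficient codes.

**Theorem 2.** *For excitatory arrays, $L$ and $\epsilon$ in Theorem 1 can be chosen so that the following also holds. There are pairwise disjoint sets $V_n$ of at most $L$ ligands such that, for all but $\eta N_{\rm r}$ receptors, $a_n$ agrees with a binary function of $(c_i)_{i\in V_n}$ with probability at least $1-\eta$.*

*Critical size.* Ref. [5] arrived at a partition problem by expanding the activity of receptors with binary sensitivities. Theorem 2 shows that a partition problem governs all excitatory arrays.

**Theorem 3.** *Assume Eq. 3.*

*(i) For every $\delta>0$ there is $\epsilon=\epsilon(\delta,p_{\max},B)>0$ such that every excitatory array with $N_{\rm r}\ge(1+\delta)H_{\min}$ has $I\le(1-\epsilon)N_{\rm r}$.*

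*(ii) Let the concentrations be continuous, and prescribe sizes with $\liminf N_{\rm r}/N_{\rm l}>0$. Efficient excitatory arrays of these sizes exist if and only if there are $(1-o(1))N_{\rm r}$ disjoint sets of ligands, each entirely absent with probability at most $\frac12+o(1)$. If all $p_i$ equal a fixed $p$, this condition reads*

$$\limsup\frac{N_{\rm r}}{N_{\rm l}}\le\frac1K,\qquad K=\left\lceil\frac{\ln2}{-\ln(1-p)}\right\rceil.\tag{5}$$

For example, the critical ratio at $p=\frac14$ is $\frac13$. Ref. [5] optimized 8 receptors for 16 such ligands and obtained 7.83 bits. Theorem 3 shows that a positive loss per receptor persists when this example is scaled up, for every choice of excitatory sensitivities. For unequal frequencies, filling the sets greedily shows that the bound $H_{\min}$ is sharp up to a factor $1+O(p_{\max})$.

*Distance from the Shannon limit.* Eq. 3 implies $H_{\min}\le(1-\delta)H_{\rm Sh}$ for some $\delta=\delta(p_{\max})>0$. We apply Theorem 3(i) if $N_{\rm r}\ge(1+\delta)H_{\min}$ and use $I\le N_{\rm r}$ otherwise. Every excitatory array then satisfies

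$$I\le(1-\epsilon)\max(N_{\rm r},H_{\rm Sh}),\tag{6}$$

with $\epsilon=\epsilon(p_{\max},B)>0$. A single excitatory threshold layer therefore cannot compress the composition at the Shannon rate. Such a gap was known for group tests [9, 10]. Eq. 6 covers arbitrary non-negative weights.

### C. Arrays with inhibition

The empty odor has probability $2^{-H_{\min}}$ and produces a single pattern. Exact uniformity, $R=0$, thus requires $N_{\rm r}\le H_{\min}$ for receptors of any kind. One might expect the same limit for all efficient arrays, but inhibition breaks it by an unbounded factor.

**Theorem 4.** *There is a universal constant $c_0>0$ such that every sequence of environments with Eq. 3, continuous concentrations, and $N_{\rm l}\to\infty$ admits efficient arrays with real sensitivities and*

$$N_{\rm r}\ge c_0H_{\rm Sh}.\tag{7}$$

*Conversely, all efficient arrays satisfy $N_{\rm r}\le(4+o(1))H_{\rm Sh}$.*

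For a small common frequency $p$, the critical number of receptors per ligand is thus about $p/\ln2$ without inhibition and of order $p\ln(1/p)$ with it. The larger arrays must be combinatorial, because there are too few ligands to give each half-active receptor its own set.

Our construction collects ligands in groups, each acting on a number of receptors of order $\ln(1/p)$. A group excites its receptors weakly, but some of its ligands override this signal with either sign. We tune these effects so that the presence of a group leaves the mean activity of each receptor unchanged. Random wiring then makes the remaining dependence negligible. This last step is related to Gallager's code ensembles and to quiet planting [16].

## II. Discussion

We determined when the information bound of one bit per receptor can be approached in large threshold arrays under Eq. 3. For excitatory receptors, the conflict noticed in Ref. [5] cannot be removed by a better choice of sensitivities. Either the array is essentially a labeled-line code, or it loses a fixed fraction of its capacity. With inhibition, rare ligands can be shared by many receptors at a vanishing cost per receptor.

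The required signs can arise at the receptor itself. Consider competitive binding with affinities $K_i$ and efficacies $\kappa_i$, as in models of antagonism [8]. The condition $\sum_i\kappa_iK_ic_i/(1+\sum_iK_ic_i)\ge t$ is exactly Eq. 1 with $S_i=K_i(\kappa_i/t-1)$. Ligands of low efficacy thus have negative sensitivities.

The impossibility results also cover some correlated odors. Suppose that independent sources emit fixed non-negative blends of ligands, with intensities obeying Eq. 3. The excitations are linear in these intensities, so Theorems 1, 2, and 3(i) hold with sources in place of ligands.

Our results locate the onset of redundancy but do not give its magnitude. The constant $\epsilon$ comes from a compactness argument. We expect it to be small for rare ligands, since group tests approach one bit per test in the sparse limit [17]. Our inhibitory arrays use widely separated, finely tuned sensitivities, and we prove their advantage only for very small $p$. They show what is possible and are not a model of measured receptors. The exact critical size with inhibition and the case of graded outputs remain open.

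---

# Supplemental Information

## S1. Standard tools

Entropies $H(\cdot)$ are in bits, and relative entropies $\mathrm{KL}$ are in nats. Auxiliary symbols are local to each section. By subadditivity of entropy, $R$ is at least the sum of the redundancies of any disjoint sub-arrays.

The Cauchy–Schwarz inequality and Eq. 3 give $\langle c_i^2\rangle^2\le p_i\langle c_i^4\rangle\le8(B+1)p_i\langle c_i^2\rangle^2$. Hence

$$p_i\ge\frac1{8(B+1)}.\tag{S1}$$

We use the following published results.

**(T1) Kolmogorov–Rogozin** [18]. Let $\mathcal Q(X;\lambda)=\sup_tP(t\le X\le t+\lambda)$. For independent $X_i$ and $0<\lambda_i\le\lambda$, and with a universal constant $C$,

$$\mathcal Q\Big(\sum_iX_i;\lambda\Big)\le C\lambda\Big[\sum_i\lambda_i^2\big(1-\mathcal Q(X_i;\lambda_i)\big)\Big]^{-1/2}.$$

**(T2) Berry–Esseen** [18]. If all $|w_i|\le\tau$ and $\sum_iw_i^2\ge1$, the distribution function of $\sum_iw_ix_i$ is uniformly within $C(B)\tau$ of that of the centered normal law with the same variance.

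**(T3) Marton** [19]. A law $P$ on $\{\pm1\}^m$ can be coupled to the uniform law $U$ with mean Hamming distance at most $\sqrt{m\,\mathrm{KL}(P\|U)/2}$.

**(T4) Harris** [14]. Bounded increasing functions of independent real variables have non-negative covariance.

**(T5) Refined Pinsker inequality** [20]. For Bernoulli parameters $0<r<\frac12$ and $0\le q\le1$, we have $\mathrm{KL}(q\|r)\ge(q-r)^2\ln\frac{1-r}r$.

**(T6) Types** [21]. Sequences of length $N$ over $r$ letters have at most $(N+1)^r$ empirical laws, or types. Under independent sampling from $P$, a type $Q$ has probability at most $e^{-N\,\mathrm{KL}(Q\|P)}$. Under sampling from $Q$ itself, it has probability at least $(N+1)^{-r}$.

## S2. Narrow tuning

We write $\sigma_n=2a_n-1$ and set $\operatorname{sign}(0)=1$.

### A. Structure of a broadly tuned receptor

The first lemma is a version of the head–tail decomposition of threshold functions [22].

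**Lemma S1.** *There are $C_1\ge1$, $\gamma>0$, and $\tau_0\in(0,1)$, depending only on $B$ and $\eta$, with the following property. Let $0<\tau\le\tau_0$ and $L\ge C_1/\tau^2$. A receptor that is not $(L,\eta)$-narrow can be written as $\sigma=\operatorname{sign}(y)$, with $y=\sum_iw_ix_i-t$ and*

$$\sum_i\min(w_i^2,1)\le C_1,\tag{S2}$$

*in such a way that, for every $\tau'\in[\tau,\tau_0]$, the sum $z=\sum_{|w_i|\le\tau'}w_ix_i$ satisfies*

$$1\le\langle z^2\rangle\le C_1,\qquad\langle\sigma z\rangle\ge\gamma.\tag{S3}$$

*Proof.* Order the weights by decreasing magnitude. The tail $z_0=\sum_{i>L}w_ix_i$ is not identically zero, so we can rescale $y$ to make $\langle z_0^2\rangle=1$. The signs of $y$ and $y-z_0$ differ with probability greater than $\eta$, and in that case $|y|\le|z_0|$. Chebyshev's inequality gives $P(|y|\le T)\ge\eta/2$ for $T=\sqrt{2/\eta}$.

For an independent copy $x_i'$, the Paley–Zygmund inequality gives $P(|x_i-x_i'|>1)\ge1/(2B+6)$. Hence $\mathcal Q(x_i;1)^2\le1-1/(2B+6)$. Now (T1) with $\lambda=2T$ and $\lambda_i=\min(|w_i|,1)$ yields Eq. S2, with $C_1$ independent of $L$. It follows that $|w_i|\le\tau$ for $i>L$, which gives the variance bounds.

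The remainder $r=y-z$ is independent of $z$. It satisfies $P(|r|\le T')\ge\eta/4$ for $T'=T+\sqrt{4C_1/\eta}$. Since $z$ is centered, we have for fixed $r$

$$\langle z\operatorname{sign}(r+z)\rangle=2\langle z\,1_{z\ge-r}\rangle=-2\langle z\,1_{z<-r}\rangle\ge0.$$

If $|r|\le T'$, this is at least $2T'\min\{P(z>T'),P(z<-T')\}$. By (T2), this minimum is bounded below once $\tau_0$ is small. ∎

### B. Sums of fair signs have no sparse summand

**Lemma S2.** *Given $p_{\max}$, $B$, $A'$, and $\gamma'>0$, there is $\delta_0>0$ with the following property. Suppose that*

- *$x$ is a standardized concentration obeying Eq. 3 and is independent of the pair $(Y,G)$;*
- *$Z=\sum_nM_nu_n$, with independent fair signs $u_n$ and constants satisfying $\sum_nM_n^2\le A'$;*
- *$\hat G$ is independent of $Z$, and $\langle|\hat G|\rangle\le A'$;*
- *$\langle Zx\rangle\ge\gamma'$.*

*Then $\langle|Z-Y-Gx|\rangle+\langle|G-\hat G|\rangle\ge\delta_0$.*

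*Proof.* Otherwise there is a sequence of examples whose error tends to zero. Their joint laws are tight, so we pass to a weak limit. In the limit, $Z=Y+Gx$, the variable $Z$ is independent of $G$, and $x$ is independent of $(Y,G)$. Bounded fourth moments preserve $\langle x\rangle=0$, $\langle x^2\rangle=1$, and $\langle Zx\rangle\ge\gamma'$. Each original $x$ has an atom of mass at least $1-p_{\max}$, so the limit also satisfies

$$|\langle e^{itx}\rangle|\ge1-2p_{\max}>0\quad\text{for all real }t.\tag{S4}$$

If $G=0$ almost surely, then $\langle Zx\rangle=0$, a contradiction. We can thus condition on a value $G=g\ne0$ and write the law of $Z$ as that of an independent sum $Y_g+gx$.

The function $\Psi(\zeta)=\langle e^{\zeta Z}\rangle$ is a locally uniform limit of products $\prod_n\cosh(M_n\zeta)$, all bounded in modulus by $e^{A'|\zeta|^2/2}$. By Hurwitz's theorem, it has no zeros off the imaginary axis.

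The factorization $\Psi(\zeta)=\langle e^{\zeta Y_g}\rangle\langle e^{\zeta gx}\rangle$ holds for real $\zeta$. Both factors are therefore entire, and it holds for all $\zeta$. As $Y_g$ is centered, the first factor is at least one for real $\zeta$. Hence $|\langle e^{\zeta gx}\rangle|\le e^{A'|\zeta|^2/2}$.

The second factor has no zeros off the imaginary axis, and by Eq. S4 it has none on it. By Hadamard's theorem it is the exponential of a quadratic polynomial. Thus $x$ is standard normal, which contradicts Eq. S4. ∎

### C. Proof of Theorem 1

Constants $C$ below depend only on $\alpha,\eta,B$. Let $\delta\in(0,1)$ be small. We will find a ligand that satisfies the hypotheses of Lemma S2 with error at most $C\delta$.

*Choice of scales.* Given $\tau_1\le\tau_0$, define

$$\Lambda=\delta^{-2}\tau_1^{-4},\qquad\xi=\delta^2/\Lambda,\qquad h(\theta)=\xi^2\ \ (\theta<\tfrac12),\qquad\tau_2=\delta\xi^2\sqrt\theta.\tag{S5}$$

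Iterate the map $\tau_1\mapsto\tau_2$ a total of $\lceil C_1/\delta^2\rceil$ times, starting from $\tau_0$. Let $\tau$ be the last value, set $L=\lceil C_1/\tau^2\rceil$, and let $\epsilon$ be the smallest value of $\eta\xi^2$ encountered.

Suppose that $m>\eta N_{\rm r}$ receptors are not $(L,\eta)$-narrow. Keep only these, and represent them by $y_n$ and $w_{ni}$ as in Lemma S1. By Eq. S2, one of the consecutive pairs $(\tau_1,\tau_2)$ satisfies

$$\sum_{n,i}w_{ni}^2\,1_{\tau_2<|w_{ni}|\le\tau_1}\le\delta^2m.\tag{S6}$$

Fix this pair and its parameters. We have $N_{\rm l}\le m/(\alpha\eta)$, and the retained array has redundancy at most $\xi^2m$.

Call a weight *small* if its magnitude is at most $\tau_2$, *large* if it exceeds $\tau_1$, and *intermediate* otherwise. Each receptor has at most $C_1/\tau_1^2$ large weights. Let $W$ be the $m\times N_{\rm l}$ matrix of small weights, with all other entries zero. Its Frobenius norm obeys $\|W\|_F^2\le C_1m$.

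*A bounded readout.* Set $A=4C_1/\gamma$. Obtain $W'$ from $W$ by zeroing all columns of norm greater than $A$. Let $\Pi$ project onto the eigenspaces of $W'W'^{\mathsf T}$ with eigenvalues greater than $\Lambda$, so that $\operatorname{rank}\Pi\le C_1m/\Lambda$. Put $M=(1-\Pi)W'$. Its columns have norm at most $A$, and

$$\|M\|_{\rm op}^2\le\Lambda,\qquad\|M\|_F^2,\ \|W-M\|_F^2\le C_1m,\qquad\operatorname{rank}(W-M)\le C_1m(A^{-2}+\Lambda^{-1}).\tag{S7}$$

*Smoothing.* Choose a smooth non-decreasing function $\phi$ that equals the sign function outside $[-\xi,\xi]$, with $\phi'\le2/\xi$ and $|\phi''|\le C/\xi^2$. Write $z_n=(Wx)_n$. By (T2), $P(|r+z_n|\le\xi)\le C\xi$ for every real $r$. Since $y_n-z_n$ is independent of $z_n$,

$$\langle(\phi(y_n)-\sigma_n)^2\rangle\le C\xi,\qquad\sup_r\langle\phi'(r+z_n)\rangle\le C.\tag{S8}$$

*Coupling to uniform outputs.* The gain of the readout depends on the odor. We record it in a variable of small entropy, in the spirit of low-complexity decompositions of measures [23].

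Given the odor, draw independent $Q_n\in\{0,1\}$ with means $\theta\xi\phi'(y_n)/2\le\theta$. Then $H(Q)\le\xi^2m$, so $H(\sigma\mid Q)\ge m-2\xi^2m$. Apply (T3) conditionally on $Q$ and use Jensen's inequality. On an extended probability space, we obtain a uniform $u\in\{\pm1\}^m$ that is *independent of $Q$* and satisfies

$$\langle\|\sigma-u\|^2\rangle\le4\xi m.\tag{S9}$$

With $y_n^i=y_n-w_{ni}x_i$, define

$$
\begin{aligned}
Z_i&=\sum_nM_{ni}u_n,&\hat G_i&=\frac2{\theta\xi}\sum_nM_{ni}W_{ni}Q_n,\\
Y_i&=\sum_nM_{ni}\phi(y_n^i),&G_i&=\sum_nM_{ni}W_{ni}\phi'(y_n^i).
\end{aligned}
$$

Then $Z_i$ is independent of $\hat G_i$, and $x_i$ is independent of $(Y_i,G_i)$. If column $i$ of $M$ is nonzero, column $i$ of $W$ has norm at most $A$. Eq. S8 therefore gives $\langle|\hat G_i|\rangle\le CA^2$.

*The readout carries signal.* We have

$$\sum_i\langle Z_ix_i\rangle=\langle\sigma\cdot Wx\rangle-\langle(\sigma-u)\cdot Wx\rangle-\langle u\cdot(W-M)x\rangle.$$

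The first term is at least $\gamma m$ by Eq. S3. The second has magnitude at most $2m\sqrt{C_1\xi}$. In the third, we may project $u$ onto the range of $W-M$. The mean squared norm of this projection equals the rank, so Eq. S7 bounds the term by $C_1m(A^{-1}+\Lambda^{-1/2})$.

For small $\delta$, the sum is thus at least $\gamma m/2$. Each summand is at most $A$. Hence at least $\gamma m/(4A)$ ligands satisfy

$$\langle Z_ix_i\rangle\ge\alpha\eta\gamma/4.\tag{S10}$$

*The readout responds linearly.* Eqs. S7–S9 give

$$\sum_i\Big\langle\Big|Z_i-\sum_nM_{ni}\phi(y_n)\Big|\Big\rangle\le\sqrt{CN_{\rm l}\Lambda\xi m}\le C\delta m.$$

We next bound the sum over $n$ and $i$ of

$$|M_{ni}|\,\big\langle|\phi(y_n)-\phi(y_n^i)-W_{ni}x_i\phi'(y_n^i)|\big\rangle.$$

- For small weights, Taylor's theorem bounds the average by $CW_{ni}^2/\xi^2$. The total is at most $C\tau_2\xi^{-2}\|M\|_F\|W\|_F\le C\delta m$.
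- For intermediate weights, $W_{ni}=0$ and $x_i$ does not occur in $z_n$. Write the difference as an integral of $\phi'$ and average over $z_n$ first. Eq. S8 bounds the average by $C|w_{ni}|$, and Eq. S6 bounds the total by $C\delta m$.
- For large weights, the average is at most 2. Also $W'_{ni}=0$, so $|M_{ni}|=|(\Pi W')_{ni}|\le A\sqrt{\Pi_{nn}}$. The total is at most $C\tau_1^{-2}\sqrt{m\operatorname{rank}\Pi}\le C\delta m$.

Finally, the mean of $\hat G_i$ given the odor is $\sum_nM_{ni}W_{ni}\phi'(y_n)$. Its mean distance from $G_i$, summed over $i$, is at most $C\tau_2\xi^{-2}m\le C\delta m$. The conditional variance of $\hat G_i$ is at most $4\tau_2^2A^2/(\theta\xi^2)\le C\delta^2$. Altogether,

$$\sum_i\Big[\langle|Z_i-Y_i-G_ix_i|\rangle+\langle|G_i-\hat G_i|\rangle\Big]\le C\delta m.$$

Some ligand satisfying Eq. S10 therefore has error at most $C\delta$. The constants entering Lemma S2 do not depend on $\delta$, so a sufficiently small $\delta$ gives a contradiction. ∎

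## S3. Excitatory arrays

### A. Proof of Theorem 2

Apply Theorem 1 with $\eta/3$. For each narrow receptor, let $U_n$ be its set of at most $L$ ligands. Let $\iota_{ni}$ be the probability that resampling $c_i$ changes $a_n$. Put $\zeta=\eta/(3L)$ and

$$V_n=\{i\in U_n:\iota_{ni}\ge\zeta\}.$$

Resampling all ligands outside $U_n$ changes $a_n$ with probability at most $2\eta/3$. Resampling those in $U_n\setminus V_n$ adds at most $\eta/3$. Fixing suitable resampled values gives a binary function of the ligands in $V_n$ that agrees with $a_n$ with probability at least $1-\eta$.

Suppose that $i\in V_n\cap V_k$. The function $F_n(c_i)=\langle a_n\mid c_i\rangle$ is increasing. With $q_n(t)=P(F_n>t)$, monotonicity of $a_n$ gives

$$\iota_{ni}=\langle|F_n(c_i)-F_n(c_i')|\rangle=2\int_0^1q_n(t)[1-q_n(t)]\,dt.$$

The events $\{F_n>t\}$ and $\{F_k>t'\}$ are nested, and $\min(q,q')-qq'\ge q(1-q)q'(1-q')$. Applying (T4) conditionally on $c_i$ and integrating over $t$ and $t'$, we obtain

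$$\operatorname{cov}(a_n,a_k)\ge\operatorname{cov}(F_n,F_k)\ge\tfrac14\iota_{ni}\iota_{ki}\ge\tfrac14\zeta^2.$$

By Pinsker's inequality, this pair has redundancy at least $8\operatorname{cov}(a_n,a_k)^2\ge\zeta^4/2$.

Join two receptors if their sets intersect, and take a maximal matching. It has at most $2R/\zeta^4$ edges. Removing their endpoints leaves disjoint sets. For $\epsilon\le\eta\zeta^4/6$, the removed and the non-narrow receptors number at most $\eta N_{\rm r}$ in total. We assign them the empty set. ∎

### B. Proof of Theorem 3

Pinsker's inequality gives $R\ge2\sum_n(\langle a_n\rangle-\frac12)^2$. If $R\le\eta^3N_{\rm r}$, all but $\eta N_{\rm r}$ receptors thus have $|\langle a_n\rangle-\frac12|\le\eta$.

The function in Theorem 2 is constant on the event that $V_n$ is entirely absent. For small enough $R/N_{\rm r}$, at least $(1-2\eta)N_{\rm r}$ of the disjoint sets therefore obey

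$$\prod_{i\in V_n}(1-p_i)\le\tfrac12+2\eta.\tag{S11}$$

Taking logarithms and summing gives

$$H_{\min}\ge(1-2\eta)N_{\rm r}\log_2\frac1{1/2+2\eta}.$$

For small $\eta$, this contradicts $N_{\rm r}\ge(1+\delta)H_{\min}$. By Eq. S1, we may use $\alpha=1/(8B+8)$ in Theorem 2. This proves (i).

Letting $\eta\to0$ slowly in Eq. S11 proves necessity in (ii). For sufficiency, give each set one receptor that thresholds its total concentration. This total has no atom except at zero, so a positive threshold gives mean activity $\frac12+o(1)$. These receptors are independent, and the remaining $o(N_{\rm r})$ can be arbitrary.

For equal frequencies, $(1-p)^K\le\frac12<(1-p)^{K-1}$. Sets of $K$ ligands thus suffice, and smaller sets eventually fail. This gives Eq. 5. ∎

## S4. Arrays with inhibition

In Secs. A–D, all ligands have the same frequency $p$, below a sufficiently small universal constant $p_0$. Their continuous concentration laws may differ. A set of ligands is *active* if at least one of them is present.

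### A. Priority lists

A *list* is a finite sequence of linear forms $\ell_1,\dots,\ell_r$ in $\boldsymbol c$. Its value is the sign of the first nonzero form, or $0$ if all vanish. It defines a receptor with $a=1$ exactly when the value is positive.

This receptor is the pointwise limit of Eq. 1 with excitation $\sum_jT^{r+1-j}\ell_j(\boldsymbol c)$ as $T\to\infty$. For a finite array, a large enough $T$ changes $I$ by less than one bit. It thus suffices to construct lists.

**Lemma S3.** *Consider $M\le1/p$ ligands and a law on $\{\pm1\}^d$ whose probabilities are all at least $\beta$. If $\beta M\sqrt p\ge30$, there are $d$ lists in these ligands whose values, given that the set is active, have exactly this law.*

*Proof.* Order the ligands, and enumerate the sign patterns as $\omega_1,\omega_2,\dots$. Given activity, each ligand is the first one present with probability at most $2/M$. Cut the order into segments, placing the $j$th cut at the first position where the cumulative probability reaches the target probability of $\{\omega_1,\dots,\omega_j\}$. Each segment has length at least $\beta M/2-1\ge2r$, where $r=\lceil5/\sqrt p\rceil$.

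A ligand $i$ in segment $j$ contributes the vector of forms $\omega_jc_i$. This gives the desired law, apart from an excess at each cut of unconditional probability less than $p$.

If the excess at cut $j$ is nonzero, let $X$ and $X'$ be the total concentrations of the $r$ ligands just before and just after the cut. Replace their $2r$ entries by the single entry $\omega_jX+t\,\omega_{j+1}X'$, with $t>0$. This moves probability

$$P(\text{all earlier ligands absent})\,P(0<X<tX')$$

from $\omega_j$ to $\omega_{j+1}$. Ties have probability zero, so this amount is continuous in $t$. It tends to zero as $t\to0$, and to at least $\frac14(rp/2)^2>p$ as $t\to\infty$. Some $t$ therefore removes the excess exactly. The corrections at different cuts do not affect each other. ∎

### B. Groups of ligands

Asymptotic notation in Secs. B and C refers to $p\to0$. Set

$$D=\lfloor\ln(1/p)/100\rfloor,\qquad M=\lceil p^{-3/4}\rceil.$$

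A *group* consists of $2^D$ disjoint classes of $M$ ligands, labeled by the subsets $A\subseteq\{1,\dots,D\}$. Each class is active with probability $\mu\sim p^{1/4}$. Put $\varepsilon=2^D\mu$, and let $\rho$ be the probability that the group is active. Then

$$\rho\sim\varepsilon,\qquad\rho\le\varepsilon\le p^{1/5},\qquad10^D\varepsilon\to0.\tag{S12}$$

Let $V$ be the union of the labels of the active classes. Given that the group is active, each class is the only active one with probability at least $2^{-D}(1-\varepsilon)$. The conditional law of $V$ is thus within $2\varepsilon$ of uniform in $\ell^1$.

*A hidden state.* We represent this law by drawing $z\in\{0.4,0.6\}^D$ and including each $j$ independently with probability $z_j$. To see that this is possible, note that the transition matrix for one coordinate preserves the uniform law and has an inverse of $\ell^1$ operator norm 5. Inverting all coordinates gives a signed law within $2\varepsilon5^D=o(2^{-D})$ of uniform. It is therefore a strictly positive probability law.

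Set $z=0$ for an inactive group, and call the resulting law $\zeta$. It is symmetric in the $D$ coordinates. The mean of $z_j$ given activity is $v=\frac12+O(\varepsilon)$.

**Lemma S4.** *Let $\pi(0.4),\pi(0.6)\in[\frac15,\frac45]$. There are $D$ lists in the ligands of a group whose values, jointly with the activity of the group, have the following law. Draw $z\sim\zeta$. Then, independently for each $j$, list $j$ is nonzero with probability $z_j$, and if so it is negative with probability $\pi(z_j)$.*

*Proof.* In the target law, the set of nonzero lists has the law of $V$. Given that this set is $A\ne\emptyset$, the signs have a law $\lambda_A$ with all probabilities at least $5^{-D}$.

Using Lemma S3, we will equip class $A$ with lists indexed by $j\in A$ and having some sign law $\lambda_A'$. List $j$ of the group concatenates the lists of the classes $A\ni j$ in order of decreasing $|A|$. Almost surely, it is nonzero exactly when $j\in V$.

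We choose $\lambda_A'$ by induction on $|A|$. Condition on $V=A$. If class $A$ is active, it determines all signs. Otherwise at least two smaller classes are active, which has conditional probability $\varepsilon_A\le2^{D+1}\varepsilon$. The signs then have a law $\kappa_A$ that has already been determined. We take

$$\lambda_A'=\frac{\lambda_A-\varepsilon_A\kappa_A}{1-\varepsilon_A}.$$

By Eq. S12, all its probabilities are at least $5^{-D}/2$. Lemma S3 applies because $5^{-D}M\sqrt p\to\infty$. ∎

### C. A receptor whose mean ignores each group

Set $b=1-1/\sqrt2$, $\lambda=2\ln(1/b)<2.5$, and $k=\lceil\lambda/\rho\rceil$. A receptor reads one list from each of $k$ groups, in positions $l=1,\dots,k$. These lists are followed by the total concentration of all $k$ groups.

For the group in position $l$, apply Lemma S4 with

$$\pi_l(z)=\beta_l+\frac{d_l}z,\qquad d_l=\frac{(1-\rho)^{k-1}}{(1-\rho v)^{l-1}},\qquad\beta_l=\rho\sum_{i=l+1}^kd_i.\tag{S13}$$

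These values are admissible. Indeed, $d_l=b^2e^{\rho l/2}+O(\varepsilon)\le b+O(\varepsilon)$ and $\beta_l=2(b-d_l)+O(\varepsilon)$. Hence $\pi_l(z)$ lies within $O(\varepsilon)$ of $[5b/3,5b/2]\subset(\frac15,\frac45)$.

Let $z_l\in\{0,0.4,0.6\}$ now denote the hidden coordinate read in position $l$. Given these, the receptor is silent with probability

$$F=\prod_l1_{z_l=0}+\sum_l\big(z_l\beta_l+d_l1_{z_l>0}\big)\prod_{i<l}(1-z_i).$$

The probability that some list after position $l$ is nonzero, and that the first such list is negative, equals $\beta_l$. This follows by backward induction from $\beta_k=0$ and

$$\rho v\beta_l+\rho d_l+(1-\rho v)\beta_l=\beta_{l-1}.$$

Up to terms that do not depend on $z_l$, the conditional mean $\langle F\mid z_l\rangle$ is therefore

$$(1-\rho)^{k-1}1_{z_l=0}+(1-\rho v)^{l-1}\big[z_l\beta_l+d_l1_{z_l>0}+(1-z_l)\beta_l\big].$$

By Eq. S13, this expression is constant in $z_l$. Moreover,

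$$\langle F\rangle=(1-\rho)^k+\beta_0=2b-b^2+O(\varepsilon)=\tfrac12+O(\varepsilon).$$

To remove the remaining bias, put a private class of $\lceil p^{-7/8}\rceil$ ligands at the front of the receptor's list. It is active with probability $\mu'\sim p^{1/8}\gg\varepsilon$. The equation $\mu'\pi'+(1-\mu')\langle F\rangle=\frac12$ has a solution $\pi'=\frac12+o(1)$. Lemma S3 realizes $\pi'$ as the probability of a negative value given activity.

For the completed receptor, $f(z_1,\dots,z_k)=\langle2a-1\mid z_1,\dots,z_k\rangle$ satisfies exactly

$$|f|\le1,\qquad\langle f\mid z_l\rangle=0\quad\text{for every }l.\tag{S14}$$

### D. Random wiring

Take $N$ groups for each position $l$, and $D$ layers of $N$ receptors. For each $j$ and $l$, an independent uniform permutation assigns the $j$th lists of the groups for position $l$ to the receptors of layer $j$.

The array has $DN$ receptors, and each ligand acts on at most $D$ of them. The number of ligands is $N$ times

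$$k2^DM+D\lceil p^{-7/8}\rceil\sim\lambda/p.$$

For small $p$, we thus have

$$\frac{N_{\rm r}}{N_{\rm l}}\ge\frac{p\ln(1/p)}{300}.\tag{S15}$$

We now fix $p$, let $N\to\infty$, and show that some wiring has $R=o(N)$.

*Collision probability.* Let $\mathcal T$ be the event that, for each position, the type of the $N$ hidden states is within $N^{-1/3}$ of $\zeta$. Then $P(\mathcal T)\to1$. Consider two independent odors, marking the second by a prime. Given the hidden states, the receptors are independent, so

$$2^{DN}P(\boldsymbol a=\boldsymbol a'\mid\text{hidden states})=\prod_{\text{receptors}}(1+ff').$$

Let $Q_l$ be the joint type of the pairs of hidden states in position $l$. Let $Q_l^j$ be its marginal on coordinate $j$, a law on nine letters. A random permutation delivers an independent sample from $Q_l^j$, conditioned on having that type.

The product above is non-negative. By (T6), the average of the factors in layer $j$ is thus at most

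$$(N+1)^{9k}\big(1+\langle ff'\rangle_j\big)^N.$$

Here $\langle\cdot\rangle_j$ draws the pairs $(z_l,z_l')$ independently from the laws $Q_l^j$. Summing over types with (T6), we bound the average over wirings of $2^{DN}P(\boldsymbol a=\boldsymbol a',\mathcal T,\mathcal T')$ by a polynomial in $N$ times $e^{N\max\Phi}$, where

$$\Phi=\sum_{j=1}^D\langle ff'\rangle_j-\sum_{l=1}^k\mathrm{KL}(Q_l\|\zeta\otimes\zeta).\tag{S16}$$

The maximum is over laws $Q_l$ whose two marginals are within $N^{-1/3}$ of $\zeta$. The function $\Phi$ is continuous on a compact set. To prove $\max\Phi\le o(1)$, it thus suffices to prove $\Phi\le0$ when all marginals equal $\zeta$.

*The exponent is non-positive.* Let $\theta_{lj}$ be the maximal correlation under $Q_l^j$, that is, the norm of conditional expectation on centered functions. Expand $f=\sum_Sf_S$ in the orthogonal Efron–Stein decomposition. Here $f_S$ depends on the positions in $S$ and is centered in each of them. By Eq. S14, only sets with $|S|\ge2$ occur.

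Terms with different sets do not contribute to $\langle ff'\rangle_j$, and operator norms multiply under tensor products [24]. Hence

$$\langle ff'\rangle_j\le\sum_S\langle f_S^2\rangle\prod_{l\in S}\theta_{lj}\le\frac12\sum_l\theta_{lj}^2\sum_{S\ni l}\langle f_S^2\rangle\le2\rho\sum_l\theta_{lj}^2.\tag{S17}$$

In the last step, the inner sum is the mean variance of $f$ in coordinate $l$. It is at most $\langle(f-f|_{z_l=0})^2\rangle\le4\rho$.

It remains to bound $\theta_{lj}$. The two nonzero values of a hidden coordinate have probabilities $\rho_1,\rho_2\in[0.4\rho,0.6\rho]$. Let $\chi_1,\chi_2$ be their centered indicators. Every centered function has the form $g=g_1\chi_1+g_2\chi_2$, and

$$\langle g^2\rangle\ge(1-\rho)(\rho_1g_1^2+\rho_2g_2^2)\ge\frac\rho3(g_1^2+g_2^2).$$

By (T5) and data processing, for $r=1,2$,

$$\ln(1/\rho)\,\big\langle\langle\chi_r\mid z'\rangle^2\big\rangle\le\mathrm{KL}(Q_l\|\zeta\otimes\zeta).$$

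The Cauchy–Schwarz inequality then gives

$$\theta_{lj}^2\le\frac{6\,\mathrm{KL}(Q_l\|\zeta\otimes\zeta)}{\rho\ln(1/\rho)}.\tag{S18}$$

Eq. S12 implies $12D\le\ln(1/\rho)$. Eqs. S16–S18 therefore give $\Phi\le0$.

Some wiring thus has $P(\boldsymbol a=\boldsymbol a'\mid\mathcal T,\mathcal T')\le2^{-DN+o(N)}$. Entropy is at least the negative logarithm of the collision probability, so

$$I\ge P(\mathcal T)\,H(\boldsymbol a\mid\mathcal T)\ge DN-o(N).$$

This estimate does not depend on the concentration laws.

### E. Proof of Theorem 4

*Existence.* For a common frequency $p<p_0$, use Eq. S15. For $p\ge p_0$, use the labeled lines of Sec. S3. Since $h(p)\le p\log_2(e/p)$, both give at least $2c_0h(p)$ receptors per ligand for a universal $c_0>0$. They leave only a bounded number of ligands unused.

For unequal frequencies, round each $p_i$ down to a multiple of a small $\kappa>0$, keeping the concentration laws given presence. Apply the construction separately to each of the finitely many rounded frequencies. By Eq. S1, for small $\kappa$ and large $N_{\rm l}$ the combined array has $N_{\rm r}\ge c_0H_{\rm Sh}$. Its redundancy in the rounded environment is $o(N_{\rm l})$. Each ligand acts on at most $D_B$ receptors, where $D_B$ depends only on $B$.

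Couple the two environments so that each concentration differs with probability at most $\kappa$. The output patterns then differ in at most $\kappa D_BN_{\rm l}$ places on average. Their entropies differ by at most the entropy of the set of these places, which is at most $N_{\rm r}h(\kappa D_BN_{\rm l}/N_{\rm r})$. Letting $\kappa\to0$ slowly gives efficient arrays in the original environments.

*Converse.* Let $s=\sum_ip_i$. Since $h(p_i)\ge2p_i$, we have $2s\le H_{\rm Sh}$, and we may assume $N_{\rm r}\ge s$.

Given a composition with $t$ ligands, the receptors are $N_{\rm r}$ half-spaces in $\mathbb R^t$. The standard count of cells in a hyperplane arrangement bounds the number of patterns by

$$\sum_{j\le t}\binom{N_{\rm r}}j\le q^{-t}(1+q)^{N_{\rm r}}\qquad(0<q\le1).$$

Take $q=s/N_{\rm r}$ and average the logarithm over compositions. Using $\log_2(ex)\le x/2+2$, we obtain

$$I\le H_{\rm Sh}+s\log_2\frac{eN_{\rm r}}s\le2H_{\rm Sh}+\frac{N_{\rm r}}2.$$

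Efficient arrays have $I=(1-o(1))N_{\rm r}$, so $N_{\rm r}\le(4+o(1))H_{\rm Sh}$. ∎
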